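# Dropout Training is Distributionally Robust Optimal under Dependent Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Blanchet, Kang, Montiel Olea, Nguyen and Zhang proved that dropout training in Generalized Linear Models is minimax against an adversary who multiplies the covariates by bounded, mean-one, *independent* errors. This paper removes the independence assumption and determines what doing so costs. Suppose the errors lie in $[0,1/(1-\varepsilon)]$ and have dependence coefficient $\kappa$. Dropout with probability $\delta$ remains least favorable, for every convex loss and in every dimension, provided
$$\log\frac{1-\varepsilon}{1-\delta}\ \ge\ A\sqrt{\varepsilon\kappa}+B\kappa .$$
Every $A>1$ works, with $B$ depending only on $A$. No $A<1$ works, even for logistic regression. The original theorem is contained in the case $\kappa=0$. The paper also finds the exact thresholds at which dimension-free protection breaks down for two standard families, Gibbs errors and errors with a dependency graph of bounded degree.

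*Keywords:* Dropout, Distributionally Robust Optimization, Generalized Linear Models, Convex Order, Weak Dependence.

## 1. Introduction

*Dropout training* fits a model while deleting covariates at random (Srivastava et al., 2014). Blanchet et al. (2023) gave the method a decision-theoretic foundation. In their game, a statistician fits a Generalized Linear Model, and nature multiplies each covariate by a mean-one error with values in $[0,1/(1-\delta)]$. Their main theorem says that nature's least favorable choice is dropout noise with deletion probability $\delta$, so that dropout training is minimax.

That theorem requires the errors to be independent of each other and of the data. Measurement errors often are not: neighboring sensors fail together, and survey answers share a respondent. Our goal is to find out how much dependence ordinary, independent dropout can withstand.

Our main result (Theorem 1) keeps every conclusion of the original theorem while letting nature use dependent errors, in exchange for a smaller range. The exchange rate does not involve the number of covariates. Its leading term is optimal, constant included (Proposition 2). To first order, no pattern of weak dependence, in any dimension, is harder to defend against than a single correlated pair.

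We make two further contributions. For errors with a Gibbs distribution, a dimension-free dropout probability exists exactly when the interaction strength is below the Curie–Weiss critical value (Proposition 3). For errors that each depend arbitrarily on at most $\Delta\ge3$ others, it exists exactly up to Shearer's threshold for the Lovász Local Lemma (Proposition 4).

These results rest on a comparison in the convex order, and three lines of earlier work are close to it.

- The extremal role of two-point laws (Hoeffding, 1963) extends to martingale differences (Bentkus, 2004) and to multiplicative systems (Karagulyan, 2022). All of these have $\kappa=0$.
- General dependent vectors can be dominated in convex order by a *dilation* of an independent one (van Handel, 2025). Bednorz and Martynek (2026), building on a theorem of Zhao, do so for Rademacher series with dilation factor $64\sqrt3$. Such a factor does not tend to one as the dependence vanishes. Moreover, dilating about its mean a multiplier that can equal zero produces negative values, and no dropout noise dominates the result.
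- Liggett, Schonmann and Stacey (1997) and Temmel (2014) compare dependent binary vectors with product measures, up to Shearer's threshold, for *monotone* test functions. Prediction losses are not monotone in the covariates. We borrow their preliminary thinning and their local-lemma induction, but we need a coupling that also preserves every conditional mean exactly.

Section 2 reviews dropout training, and Section 3 describes the game. Section 4 contains the main theorem. Section 5 shows how large $\delta$ has to be, and Section 6 treats neural networks. The proofs are in the Appendix.

## 2. Dropout Training in Generalized Linear Models

### 2.1 Generalized Linear Models

For covariates $x\in\mathbb R^d$ and a response $y$, the negative log-likelihood of a Generalized Linear Model (GLM) with parameter $\theta=(\beta,\phi)$ is
$$\ell(x,y,\theta)=-\log h(y,\phi)+\frac{\Psi(\beta^\top x)-y\,\beta^\top x}{a(\phi)},$$
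where $a(\phi)>0$ and $\Psi:\mathbb R\to\mathbb R$ is convex. Linear, logistic and Poisson regression have this form. Multinomial logistic regression has the loss $\log\sum_k e^{\beta_k^\top x}-\beta_y^\top x$. All of these losses are convex in $x$.

### 2.2 Dropout Training

For $\delta\in[0,1)$, *dropout noise* $\xi^\delta$ has independent entries, equal to $0$ with probability $\delta$ and to $1/(1-\delta)$ otherwise. Let $\mathbb Q_0$ be a reference law for $(X,Y)$, such as the empirical distribution. Let $\mathbb Q^\star$ be the product of $\mathbb Q_0$ and the law of $\xi^\delta$. With $\odot$ denoting the entrywise product, dropout training solves
$$\inf_{\theta\in\Theta}\ \mathbb E_{\mathbb Q^\star}[\ell(X\odot\xi,Y,\theta)].\tag{1}$$

### 2.3 Question of Interest

Suppose nature deletes two covariates together with probability $\delta$. The variance of $\xi_1+\xi_2$ is then twice its value under dropout, so the objective in (1) no longer bounds the squared loss. Dependence therefore has a price. We ask what that price is, and whether it accumulates over the $d$ covariates.

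## 3. Problem Setup

**Actions and Payoff.** The statistician picks $\theta\in\Theta$. Nature picks a law $\mathbb Q$ for $(X,Y,\xi)$ from an uncertainty set $\mathcal V$. The statistician pays
$$\mathcal L(\theta,\mathbb Q)=\mathbb E_{\mathbb Q}[\ell(X\odot\xi,Y,\theta)].$$

**Strategies and Solution.** The Distributionally Robust Optimization (DRO) problem is $\inf_\theta\sup_{\mathbb Q\in\mathcal V}\mathcal L(\theta,\mathbb Q)$. A law is *least favorable* if it maximizes $\inf_\theta\mathcal L(\theta,\mathbb Q)$ over $\mathcal V$. A *Nash equilibrium* is a pair of mutual best responses.

## 4. Dropout Training is Optimal under Dependent Noise

### 4.1 Statistician's Payoff

**Assumption 1.** For each $\theta$, the loss is measurable, real-valued and convex in $x$, and the positive part of $\ell(X\odot\xi,Y,\theta)$ is $\mathbb Q^\star$-integrable.

This holds under the hypotheses of Blanchet et al. (2023).

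### 4.2 Nature's Uncertainty Set

A *noise of level* $\varepsilon\in[0,1)$ is a random vector $\xi\in[0,1/(1-\varepsilon)]^d$ with $\mathbb E\xi_j=1$ for all $j$. Its *mask* is the vector $\omega\in\{0,1\}^d$ whose entries, given $\xi$, are independent with
$$\mathbb P(\omega_j=1\mid\xi)=(1-\varepsilon)\xi_j .$$

For positive functions $w=(w_j)_{j\ne i}$ on $\{0,1\}$, put
$$\pi_i(w)=\frac{\mathbb E\big[\omega_i\prod_{j\ne i}w_j(\omega_j)\big]}{\mathbb E\big[\prod_{j\ne i}w_j(\omega_j)\big]}.$$
This is the posterior probability of $\omega_i=1$ after independent noisy signals about the other entries. Let $\Gamma$ be the smallest symmetric matrix with zero diagonal such that changing $w_j$ alone always changes $\log\pi_i(w)$ by at most $\Gamma_{ij}$. The *dependence coefficient* is
$$\kappa=\max_i\sum_j\Gamma_{ij}\in[0,\infty].$$
The matrix $\Gamma$ is a variant of the influence matrices of Dobrushin (1968) and of Anari, Liu and Oveis Gharan (2020). If $\mathbb E\prod_{j\in S}\xi_j=1$ for every set $S$, the mask has independent entries and $\kappa=0$. This includes independent and martingale-difference errors.

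Strong but local dependence can make $\kappa$ infinite, so we also use a second notion. A *dependency graph* for $\xi$ is a graph on $\{1,\dots,d\}$ such that each $\xi_j$ is independent of the vector of its non-neighbors.

Fix constants $A$ and $B$. Call $\xi$ *$\delta$-admissible* if, for some $\varepsilon$, it is a noise of level $\varepsilon$ that satisfies one of the following conditions.

- **(W)** Its dependence coefficient is finite, and
$$\log\frac{1-\varepsilon}{1-\delta}\ge A\sqrt{\varepsilon\kappa}+B\kappa .$$
- **(L)** For some $\Delta\ge1$, it has a dependency graph with degrees at most $\Delta$, and
$$\varepsilon\le\frac{\delta^{\Delta+1}}{6(\Delta+1)^4}.$$

Nature's uncertainty set $\mathcal V(\mathbb Q_0,\delta)$ consists of all laws under which $(X,Y)\sim\mathbb Q_0$ and the conditional law of $\xi$ given $(X,Y)$ is almost surely $\delta$-admissible. The level and the dependence structure may vary with the data. Taking $\varepsilon=\delta$ and $\kappa=0$ shows that $\mathcal V(\mathbb Q_0,\delta)$ contains the whole uncertainty set of Blanchet et al. (2023), and in particular $\mathbb Q^\star$.

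### 4.3 Dropout Training is DRO

**Theorem 1.** *For every $A>1$ there is a finite $B$, depending only on $A$, with the following property. For all $d$, $\mathbb Q_0$ and $\delta\in[0,1)$, and every loss satisfying Assumption 1,*
$$\sup_{\mathbb Q\in\mathcal V(\mathbb Q_0,\delta)}\mathcal L(\theta,\mathbb Q)=\mathcal L(\theta,\mathbb Q^\star)\qquad\text{for every }\theta\in\Theta.\tag{2}$$
*Hence the DRO problem coincides with dropout training (1), and $\mathbb Q^\star$ is least favorable. If $\theta^\star$ solves (1), then $(\theta^\star,\mathbb Q^\star)$ is a Nash equilibrium. One valid pair of constants is $(A,B)=(14,53)$.*

**Proof.** See Appendix A.1. ∎

When $\mathbb Q_0$ is the empirical distribution, (2) says that the in-sample dropout loss bounds the expected loss under every admissible corruption of the sample. The statistician does not need to know which covariates are linked.

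Write $U\preceq V$ if $\mathbb Ef(U)\le\mathbb Ef(V)$ for every convex $f:\mathbb R^d\to\mathbb R$. Allowing general convex losses and data-dependent noise is routine. The substance of the theorem is that
$$\xi\preceq\xi^\delta\qquad\text{for every $\delta$-admissible }\xi.\tag{3}$$

The original proof changes one marginal at a time, which cannot remove dependence. We start from the mask and delete a few more entries. The extra deletions have the same probability for every realization of the mask, so Jensen's inequality applies. They are correlated with each other in a way that cancels nature's correlations exactly.

This picture also explains the square root. Two deletions of probability $t$ have covariance at least $-t^2$. Cancelling a covariance of size $\varepsilon\kappa$ thus calls for $t\approx\sqrt{\varepsilon\kappa}$.

## 5. Guidance on Choosing $\delta$

Say that $\delta$ *covers* a class of noises if $\xi\preceq\xi^\delta$ for every member, in every dimension. Throughout this section $0<\varepsilon<1$.

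### 5.1 The Price of Weak Dependence

**Proposition 2.** *Let $0<\kappa<\infty$ and $\lambda=\log\frac{1-\varepsilon}{1-\delta}$. If $\delta$ covers all noises of level $\varepsilon$ with coefficient at most $\kappa$, then*
$$\lambda\ge\log\Big(1+\sqrt{\varepsilon(1-e^{-\kappa})}\Big).$$
*If moreover $\varepsilon\ge1/2$, then $\lambda\ge\kappa/2$. When either bound is violated, some noise in the class gives some logistic regression a strictly larger expected loss than dropout does.*

**Proof.** See Appendix A.2. ∎

Let $\Lambda(\varepsilon,\kappa)$ be the smallest $\lambda$ for which the class is covered. By (3) and Proposition 2, uniformly in $\varepsilon$,
$$\Lambda(\varepsilon,\kappa)=(1+o(1))\sqrt{\varepsilon\kappa}\qquad\text{as }\kappa/\varepsilon\to0 .$$
In particular, Theorem 1 is false for $A<1$, whatever the value of $B$. Also, $\Lambda$ is within universal constant factors of $\sqrt{\varepsilon\kappa}+\kappa$ whenever $\kappa\le\varepsilon$ or $\varepsilon\ge1/2$. We do not claim matching bounds in the remaining range.

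### 5.2 Gibbs Errors

Suppose $\xi$ has density $e^H$ with respect to a product probability measure, with $H$ bounded. For $i\neq j$, let $J_{ij}$ be the supremum of the absolute mixed second difference of $H$ in coordinates $i$ and $j$, and let $J_{ii}=0$. The *interaction strength* is $\max_i\sum_jJ_{ij}$. Up to normalization, it is the log-influence coefficient of Dagan et al. (2019).

**Proposition 3.** *A noise of level $\varepsilon$ with interaction strength at most $\alpha<4$ satisfies*
$$\kappa\le\varepsilon\rho e^{\rho},\qquad\text{where }\rho=\frac{\alpha}{1-\alpha/4}.$$
*The noises of level $\varepsilon$ with interaction strength at most $\alpha$ are covered by some $\delta<1$ if and only if $\alpha<4$.*

**Proof.** See Appendix A.3. ∎

Below the threshold, $\delta$ need only exceed $\varepsilon$ by a factor that depends on $\alpha$. As $\alpha\to0$, it suffices to take $\delta=\varepsilon+(1+o(1))\,\varepsilon(1-\varepsilon)\sqrt\alpha$.

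### 5.3 Locally Dependent Errors

**Proposition 4.** *Consider the noises of level $\varepsilon$ that have a dependency graph with degrees at most $\Delta$.*

1. *If $\delta$ covers this class, then $\varepsilon\le\delta^{\Delta+1}$.*
2. *For $\Delta\ge3$, some $\delta<1$ covers the class if and only if $\varepsilon\le(\Delta-1)^{\Delta-1}/\Delta^\Delta$.*

**Proof.** See Appendix A.4. ∎

The exponent in (L) is therefore optimal. The dropout probability that (L) prescribes is within a factor $(6(\Delta+1)^4)^{1/(\Delta+1)}$ of the smallest possible, and this factor tends to one as $\Delta$ grows.

Part 2 upgrades the existence of a dominated product measure in Liggett et al. (1997) to a convex-order comparison. Indeed, $\xi\preceq\xi^\delta$ yields a coupling with $\mathbb E[\xi^\delta\mid\xi]=\xi$ (Strassen, 1965), under which every zero of $\xi$ is a zero of $\xi^\delta$.

## 6. Extensions

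Suppose a network receives one noise vector per layer, and the loss is convex in each of these vectors when the others are fixed. Let each vector be $\delta$-admissible conditionally on the data and on the noise in earlier layers. Applying (3) from the last layer to the first gives (2) again.

This covers all layers of a deep linear network with a GLM output. It also covers noise in the last hidden layer of an arbitrary network with a GLM output. It does not cover the input layer of a nonlinear network, where convexity can fail.

## 7. Concluding Remarks

Independent dropout remains an exact minimax strategy when nature may trade noise level for dependence. For weak dependence, the trade is governed by $\sqrt{\varepsilon\kappa}$ with leading constant one, regardless of the dimension. The exact order of $\Lambda(\varepsilon,\kappa)$ when $\varepsilon$ is much smaller than $\min(\kappa,1)$ remains open.

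## Appendix A

### A.1 Proof of Theorem 1

The proof uses three comparison results, Propositions 6, 8 and 9. Throughout, $p=1-\varepsilon$ and $\omega$ is the mask of $\xi$. Other auxiliary symbols are local to each proof.

#### A.1.1 Preliminaries

For a binary random vector $z$ with positive means, put $\bar z=(z_j/\mathbb Ez_j)_j$. Conditional Jensen's inequality gives $\xi\preceq\bar\omega$. It also gives
$$\bar z\preceq\bar z'\quad\text{whenever }\ \mathbb E[z_j'\mid z]=\lambda_jz_j\ \text{ for constants }\lambda_j>0.\tag{4}$$

To *thin* an entry by $t\ge0$ is to multiply it by an independent Bernoulli$(e^{-t})$ variable. Thinning satisfies (4). The *cost* of entry $j$ of $z$ is $\log(p/\mathbb Ez_j)$.

Say that $\xi$ *decouples at cost* $\lambda$ if $\xi\preceq\bar z$ for some $z$ with independent entries, each of cost at most $\lambda$. One more thinning then gives $\xi\preceq\xi^\delta$ whenever $\log\frac{1-\varepsilon}{1-\delta}\ge\lambda$.

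Suppose $\kappa<\infty$. Changing the weights one at a time gives
$$|\log\pi_i(w)-\log\pi_i(w')|\le\sum_{j:\,w_j\ne w_j'}\Gamma_{ij}.\tag{5}$$
By continuity, (5) extends to nonnegative weights with positive denominators. Conditioning on other entries of $\omega$, or on thinned versions of them, is a reweighting of this kind. All such conditional probabilities of $\{\omega_i=1\}$ therefore lie in $[pe^{-\kappa},pe^\kappa]$.

In particular, $\mathbb P(\omega=\mathbf 1)>0$. If $\kappa=0$, the mask has independent entries and the cost is zero. In the next two subsections we assume $0<\kappa<\infty$ and put $G=\Gamma/\kappa$. This matrix is symmetric, with row sums at most one.

**Lemma 5.** *Let $(z_k,z_I)$ be binary with positive means. Let $\nu$ be the law of $z_I$, and $\nu'$ its law given $z_k=1$. Let $K$ be a thinning kernel on $\{0,1\}^I$. Suppose that a Markov kernel $K'$ satisfies*
$$K'\le e^mK\ \text{ entrywise},\qquad\nu'K'=\nu K.$$
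*Then $\bar z\preceq\bar z'$, where $z_I'\sim\nu K$, the entry $z_k'$ is independent of $z_I'$, and $\mathbb Ez_k'=e^{-m}\mathbb Ez_k$.*

**Proof.** Draw $z_I'$ from $K(z_I,\cdot)$. Then set $z_k'=1$ with probability
$$z_k\,e^{-m}\,K'(z_I,z_I')/K(z_I,z_I').$$
The rows of $K'$ sum to one, so $\mathbb E[z_k'\mid z]=e^{-m}z_k$ and (4) applies. For every $y$,
$$\mathbb P(z_k'=1,\ z_I'=y)=e^{-m}\,\mathbb E[z_k]\,(\nu'K')(y)=e^{-m}\,\mathbb E[z_k]\,(\nu K)(y).$$
This is the asserted independence. ∎

We will apply the lemma for $k=1,2,\dots$, with $I=\{k+1,\dots,d\}$. Entries that are already independent of the rest are left alone. At each stage, the remaining entries are distributed as a thinning of the corresponding entries of $\omega$.

#### A.1.2 A bound for every $\kappa$

**Proposition 6.** *A noise of level $\varepsilon$ and coefficient $\kappa$ decouples at cost $14\sqrt{\varepsilon\kappa}+53\kappa$.*

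**Proof.** *Step 1: constants.* Put $q=1-pe^{-\kappa}$ and $\sigma=\sqrt{q\kappa}$. Since $q\le\min(1,\varepsilon+\kappa)$, we have $\sigma^2\le\kappa$ and $\sigma\le\sqrt{\varepsilon\kappa}+\kappa$. Define
$$h=\frac{2\sigma}{1+4\sigma},\quad T=2\sigma+8\sigma^2,\quad g=h(3+2T),\quad t_0=10\sigma+27\kappa,\quad b=\frac1{e^{t_0}-1}.$$
Then $h\le\min(\frac12,2\sigma)$, $hT=4\sigma^2$, $T\le2\sigma+8\kappa$ and $g\le6\sigma+8\kappa$. It follows that
$$t_0\ge12\kappa+(2T/3+g+\kappa),\qquad t_0\ge2T+(g+hT/2).$$
Now use $e^{x+y}-1\ge xe^y$ for $x,y\ge0$, and $3+2T\le3e^{2T/3}$. This yields
$$b\kappa g\,e^{g+\kappa}\le h/4,\qquad bTe^g\le\tfrac12e^{-hT/2}.\tag{6}$$
Let $D=\sum_{n\ge1}2^{-n}G^n$. This matrix is symmetric, has row sums at most one, and satisfies $G+GD=2D$.

*Step 2: the kernels.* First thin every entry of $\omega$ by $t_0$. The result has full support.

At stage $k$, let $z$ be the current vector. Let $K$ thin entry $i\in I$ by $t_i=TD_{ik}$, so that $\sum_it_i\le T$.

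The kernel $K'$ processes $I$ in increasing order and leaves zeros unchanged. Until it makes its first deletion, it keeps a one at position $i$ with probability $e^{-t_i+a_i}$. Afterwards it uses $e^{-t_i}$. Here $a_i$ is a function of the earlier outputs, to be chosen with $|a_i|\le ht_i$.

By concavity of $1-e^{-x}$, the probability of the first deletion is changed by a factor in $[1-h,1+h]$. The likelihood ratio $L$ of $K'$ to $K$, on any initial segment, therefore satisfies
$$(1-h)e^{-hT}\le L\le(1+h)e^{hT}.\tag{7}$$
Any two values of $L$ have ratio at most $e^g$.

Write $P$, $P^0$ and $P'$ for the joint input–output laws generated by $(\nu,K)$, $(\nu',K)$ and $(\nu',K')$. We choose the $a_i$ in order, so that the output has the same law under $P'$ as under $P$. Fix $i$ and the earlier outputs $y$. Let $F$ be the set of earlier positions deleted in this stage.

*Step 3: deletions are unlikely given the output.* For every earlier position $l$,
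$$P^0(l\in F\mid y)\le bt_l,\qquad P^0(l\in F\mid y,z_i=1)\le bt_l.\tag{8}$$
This is trivial if $y_l=1$. For $y_l=0$, condition first on the information about positions other than $l$. Because of the initial thinning, the event $\{l\in F\}$ then has probability at most $e^{-t_0}t_l$, while a zero output at $l$ has probability at least $1-e^{-t_0}$. The ratio of these bounds is $bt_l$.

*Step 4: the required correction is small.* Let $R=P(z_i=1\mid y)/P'(z_i=1\mid y)$. We compare its numerator and denominator with $P^0(z_i=1\mid y)$.

The law $P^0$ is $P$ conditioned on $\omega_k=1$. Put $q_1=P(\omega_k=0\mid y)$ and $q_2=P(\omega_k=0\mid y,z_i=1)$. Both are at most $q$, and Bayes' rule gives
$$\frac{P(z_i=1\mid y)}{P^0(z_i=1\mid y)}=\frac{1-q_1}{1-q_2}.$$
Either $q_1=q_2=0$, or their log-odds differ by at most $\Gamma_{ik}$, by Bayes' rule and (5). The derivative of $\log(1-x)$ with respect to the log-odds of $x$ is $-x$. So the logarithm of the displayed ratio is at most $q\Gamma_{ik}=\frac{hT}4G_{ik}$ in absolute value.

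Next let $X_F=P^0(z_i=1\mid y,F)$. The pair $(y,F)$ determines the earlier inputs and $L$, so $X_F$ is also the corresponding probability under $P'$. By (5),
$$|\log X_F-\log X_\emptyset|\le\sum_{l\in F}\Gamma_{il},\qquad\max_FX_F\le e^\kappa\min_FX_F.$$
Let $E^0$ denote expectation under $P^0(\cdot\mid y)$. By (8),
$$\begin{aligned}|P'(z_i=1\mid y)-P^0(z_i=1\mid y)|&=\Big|E^0\Big[\Big(\frac L{E^0L}-1\Big)(X_F-X_\emptyset)\Big]\Big|\\&\le(e^g-1)\,b\,\max_FX_F\sum_l\Gamma_{il}t_l.\end{aligned}$$
Both probabilities are at least $\min_FX_F$. By (6), their logarithms differ by at most
$$ge^{g+\kappa}\,b\kappa T(GD)_{ik}\le\tfrac{hT}4(GD)_{ik}.$$
Adding the two estimates gives
$$|\log R|\le\tfrac{hT}4(G+GD)_{ik}=ht_i/2 .$$

*Step 5: choice of $a_i$.* Let $\tau=P'(F=\emptyset\mid y,z_i=1)$. Output $i$ has the same conditional law under $P$ and $P'$ exactly when
$$e^{a_i}=1+(R-1)/\tau.$$
By (6)–(8) and Step 4,
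$$1-\tau\le e^gbT\le\tfrac12e^{-hT/2}\le\tfrac12\min(1,R).$$
Hence $\tau\ge1/(1+R)$, and $1+(R-1)/\tau$ lies between $1$ and $R^2$. So $a_i$ exists and $|a_i|\le2|\log R|\le ht_i$. This closes the induction and gives $\nu'K'=\nu K$.

*Step 6: total cost.* By (7), Lemma 5 applies with $m=h(1+T)$. Entry $j$ pays $t_0$ at the start, $\sum_{k<j}TD_{jk}\le T$ in earlier stages, and $m$ in its own stage. The total is at most
$$14\sigma+39\kappa\le14\sqrt{\varepsilon\kappa}+53\kappa.\qquad∎$$

#### A.1.3 The sharp leading constant

Proposition 6 spends new deletions at every stage. To reach the constant one, we use a single set of deletions for all stages. We need the covariance estimate of Föllmer (1982) with the single-site variance retained, and we include its proof. Let $\operatorname{osc}_mf$ be the largest change in $f$ caused by flipping entry $m$.

**Lemma 7.** *Consider a law on $\{0,1\}^n$ with full support. Suppose the conditional probability that entry $m$ equals one, given the rest, is at most $\eta$, and changes by at most $C_{mm'}$ when entry $m'$ is flipped. If $C$ is symmetric and nonnegative with row sums below one, then*
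$$|\operatorname{Cov}(f,g)|\le\eta\,(\operatorname{osc}f)^\top(\mathrm{Id}-C)^{-1}\operatorname{osc}g.$$

**Proof.** Let $E_m$ and $\operatorname{Cov}_m$ denote conditioning on all entries but $m$, and let $\Pi=\frac1n\sum_mE_m$. We have $\operatorname{osc}_mE_mg=0$ and, for $m'\ne m$,
$$\operatorname{osc}_mE_{m'}g\le\operatorname{osc}_mg+C_{mm'}\operatorname{osc}_{m'}g.$$
Thus $\operatorname{osc}\Pi^jg\le(\mathrm{Id}-(\mathrm{Id}-C)/n)^j\operatorname{osc}g$, which tends to zero. Telescoping gives
$$\operatorname{Cov}(f,g)=\frac1n\sum_{j\ge0}\sum_m\mathbb E\operatorname{Cov}_m(f,\Pi^jg).$$
Each conditional covariance is at most $\eta\operatorname{osc}_mf\,\operatorname{osc}_m\Pi^jg$ in absolute value. Summing the geometric series finishes the proof. ∎

**Proposition 8.** *For every $A>1$ there is $u_0>0$ such that every noise of level $\varepsilon$ with $\kappa\le u_0^2\varepsilon$ decouples at cost $A\sqrt{\varepsilon\kappa}$.*

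**Proof.** *Step 1: constants.* Fix $a\in(1,A)$. Put
$$\sigma=\sqrt{\varepsilon\kappa},\qquad u=\sqrt{\kappa/\varepsilon},\qquad t=a\sigma.$$
Then $\sigma=\varepsilon u\le u$ and $\kappa=u\sigma$. Constants in $O(\cdot)$ depend only on $a$, matrix bounds are entrywise, and $u$ is taken sufficiently small.

Choose positive $v_n$ with $\sum_{n\ge1}v_n=1$, with $v_1>1/a$, and with $v_n$ proportional to $n^{-2}$ for $n\ge2$. Put $D=\sum_nv_nG^n$. This matrix is symmetric, with row sums at most one. Since $\sum_{0<m<n}v_mv_{n-m}=O(v_n)$,
$$G\le D/v_1,\qquad D^2=O(D),\qquad\sum_{n\ge1}(\eta D)^n=O(\eta D)\ \text{ for small }\eta>0.\tag{9}$$
By (5), given any other entries of the mask, $\omega_j$ equals one with probability $p(1+O(u))$ and zero with probability $\varepsilon(1+O(u))$.

*Step 2: the coupling.* Generate $z_1,z_2,\dots$ in order, with $\mathbb P(z_j=1\mid\omega,z_{<j})=\omega_js_j$, where
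$$s_j=1-t+\sum_{l<j}c_{jl}(z_{<l})\,(\omega_ls_l-z_l).\tag{10}$$
The functions $c_{jl}$ will satisfy $|c_{jl}|\le\sigma D_{jl}$. By induction on $j$,
$$r_j:=1-s_j\in[(a-1)\sigma,(a+1)\sigma].\tag{11}$$
This holds for all binary $z$ and even for all $\omega\in[0,1]^d$.

The terms of the sum in (10) have mean zero given $\omega$. Hence $\mathbb E[z_j\mid\omega]=(1-t)\omega_j$, and $\xi\preceq\bar z$ at cost $-\log(1-t)\le A\sigma$. It remains to make the entries of $z$ independent.

For $i\le k$, let $s_k^{(i)}$ be the expression (10) for $s_k$ with the sum restricted to $l<i$. We will arrange that
$$\mathbb E[\omega_ks_k^{(i)}\mid z_{<i}]=p(1-t).\tag{12}$$
This is trivial for $i=1$. For $i=k$, it says that $z_k$ is independent of $z_{<k}$.

Proceed by induction on $k$, and for each $k$ by induction on $i$. Suppose (12) holds for some $i<k$. For each value $y$ of $z_{<i}$, set
$$c_{ki}(y)=\frac{\operatorname{Cov}(\omega_ks_k^{(i)},\,\omega_is_i\mid y)}{\mathbb E[\omega_k\omega_is_ir_i\mid y]}.\tag{13}$$
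We have $\mathbb E[(\omega_is_i-z_i)z_i\mid\omega,y]=-\omega_is_ir_i$. So, given $y$, the variable $\omega_ks_k^{(i+1)}$ has mean $p(1-t)$ and is uncorrelated with $z_i$. Because $z_i$ is binary, (12) follows for $i+1$.

The only thing left to check is $|c_{ki}(y)|\le\sigma D_{ki}$. Keep $y$ fixed from now on.

*Step 3: sensitivity of the survival probabilities.* The coefficients $c_{jl}$ with $l<i$ are now constants. The quantities $s_1,\dots,s_i$ and $s_k^{(i)}$ are functions of $\omega_{<i}\in[0,1]^{i-1}$. Treat $s_k^{(i)}$ as one more row of the triangular system (10), with coefficient matrix $c$. Differentiating gives
$$\partial_ms_j=M_{jm}s_m,\qquad M=\sum_{n\ge0}\big(c\operatorname{diag}(\omega)\big)^nc=O(\sigma D).$$
The entry $M_{jm}$ involves only those $\omega_l$ with $l>m$. Therefore, for $m'<m$,
$$\partial_ms_j=O(\sigma D_{jm}),\qquad\partial_{m'}\partial_ms_j=O(\sigma^2D_{jm}D_{mm'}).\tag{14}$$

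*Step 4: the posterior of the mask.* Let $Z=\{l<i:y_l=0\}$. Given $y$, the entries of $\omega_{<i}$ outside $Z$ equal one. The posterior probability of such a configuration is proportional to its prior probability times $e^\Phi$, where
$$\Phi=\sum_{l<i,\ l\notin Z}\log s_l+\sum_{l\in Z}\omega_l\log r_l.$$
By (9), (11) and (14), $\partial_m\Phi=\log r_m+O(1)$ for $m\in Z$. Likewise, for $m'<m$ in $Z$,
$$\partial_{m'}\partial_m\Phi=O\Big(D_{mm'}+\sum_l\big(\sigma D_{lm}D_{mm'}+D_{lm}D_{lm'}\big)\Big)=O(D_{mm'}).$$

The prior odds of $\omega_m=1$, given the other entries of $\omega_{<i}$, are $O(1/\varepsilon)$. By (5), flipping $\omega_{m'}$ changes their logarithm by $O(\Gamma_{mm'}/\varepsilon)=O(D_{mm'})$.

The posterior odds are therefore $O(\sigma/\varepsilon)=O(u)$, and a flip changes their logarithm by $O(D_{mm'})$. Thus Lemma 7 applies to the posterior on $\{0,1\}^Z$, with $\eta=O(u)$ and $C=O(uD)$.

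*Step 5: the denominator of (13).* Given $\omega_{<i}$, the vector $z_{<i}$ is independent of $\omega_{\ge i}$. So the denominator equals $(1+O(u))\,p^2\,\mathbb E[r_i\mid y]$.

For $l<i$, the quantity $|\omega_ls_l-z_l|$ equals $r_l=O(u)$ if $l\notin Z$. If $l\in Z$, it is at most $\omega_l$, whose posterior mean is $O(u)$. By (10), $\mathbb E[r_i\mid y]=t+O(u\sigma)$. The denominator is thus
$$(1+O(u))\,p^2a\sigma.$$

*Step 6: the numerator of (13).* Put $X_j=\mathbb P(\omega_j=1\mid\omega_{<i})$. By the law of total covariance, the numerator is
$$\mathbb E\big[s_k^{(i)}s_i\operatorname{Cov}(\omega_k,\omega_i\mid\omega_{<i})\,\big|\,y\big]+\operatorname{Cov}\big(s_k^{(i)}X_k,\ s_iX_i\,\big|\,y\big).$$
The inner covariance in the first term equals
$$X_k(1-X_k)\big[\mathbb P(\omega_i=1\mid\omega_{<i},\omega_k=1)-\mathbb P(\omega_i=1\mid\omega_{<i},\omega_k=0)\big].$$
By (5), the first term is at most $(1+O(u))p^2\varepsilon\Gamma_{ki}=(1+O(u))p^2\sigma^2G_{ki}$ in absolute value.

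By (5) and (14), the two functions in the second term have oscillations $O(p\sigma D_{km})$ and $O(p\sigma D_{im})$ in entry $m$. By Lemma 7 and (9), that term is $O(up^2\sigma^2D_{ki})$.

Dividing by the denominator gives
$$|c_{ki}(y)|\le\Big(\frac1{av_1}+O(u)\Big)\sigma D_{ki}\le\sigma D_{ki}$$
for small $u$, because $av_1>1$. All the estimates used only the bounds $|c_{jl}|\le\sigma D_{jl}$ on earlier coefficients, so the threshold for $u$ does not depend on $d$, $k$, $i$ or $y$. This closes the induction. ∎

#### A.1.4 Dependency graphs

**Proposition 9.** *Let $\xi$ have level $\varepsilon$ and a dependency graph with degrees at most $\Delta$, where $\Delta\ge1$. Suppose that*
$$0<x<\tfrac12,\qquad0<\gamma\le1-x,\qquad\varepsilon\le x\gamma^{\Delta-1}.$$
*Put $\zeta=\log\frac{1-x}{1-2x}$ and $t=\max(\zeta,\sqrt\zeta)$. Then $\xi$ decouples at cost $-\log(1-\gamma)+\Delta t$.*

**Proof.** *Step 1: a local-lemma estimate.* This step follows the induction of Liggett et al. (1997). The mask has the same dependency graph as $\xi$. Consider weights with $w_l(1)=1$ and $0\le w_l(0)\le1/\gamma$, and put $W_S=\prod_{l\in S}w_l(\omega_l)$. We claim that
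$$\mathbb E[(1-\omega_i)W_S]\le x\,\mathbb EW_S\tag{15}$$
whenever $i\notin S$ and $S$ contains at most $\Delta-1$ neighbors of $i$.

Use induction on $|S|$. Let $S_0$ be the set of non-neighbors of $i$ in $S$. Let $n$ be the number of neighbors in $S$, and suppose $n_+$ of them have $w_l(0)>1$. By independence, the left side of (15) is at most $\gamma^{-n_+}\varepsilon\,\mathbb EW_{S_0}$.

Now add the neighbors to $S_0$ one at a time. A neighbor $l$ with $w_l(0)>1$ does not decrease the expected weight. Any other neighbor has $w_l(\omega_l)\ge\omega_l$, so it multiplies the expected weight by at least $1-x\ge\gamma$. Here the induction hypothesis applies to $l$, because its neighbor $i$ is not in $S$. Thus $\mathbb EW_S\ge\gamma^{n-n_+}\mathbb EW_{S_0}$. Since $\varepsilon\gamma^{-n}\le x$, (15) follows.

*Step 2: decoupling.* First delete each entry of $\omega$ independently with probability $\gamma$. At stage $k$ of Lemma 5, let $K$ thin the neighbors of $k$ in $I$ by $t$ and leave the other entries unchanged.

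The kernel $K'$ first copies the non-neighbors of $k$. These have the same law under $\nu$ and $\nu'$. It then processes the neighbors in order, keeping a one at position $i$ with probability $e^{-t+a_i}$, where
$$e^{a_i}=\frac{P(z_i=1\mid y)}{P'(z_i=1\mid y)}.$$
Here $y$ is the output so far, and $P$ and $P'$ are the laws generated by $(\nu,K)$ and $(\nu',K')$. For null $y$, set $a_i=0$. This choice makes the two output laws agree, one position at a time.

We check that $|a_i|\le\zeta$. Let $S$ be the set of positions already output. Under either law, conditioning on $y$ reweights $\omega$ by some $W_S$ as in Step 1, since each total deletion probability is at least $\gamma$ and is determined by $y$. Under $P'$ there is the additional factor $\omega_k$.

The vertices $i$ and $k$ are adjacent and lie outside $S$, so (15) applies to both. It gives
$$P(\omega_i=0\mid y)\le x,\qquad P'(\omega_i=0\mid y)\le\frac x{1-x}.$$
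The earlier thinning of entry $i$ contributes the same factor under both laws. Hence $|a_i|\le\zeta\le t$, and $K'$ is a Markov kernel.

Each neighbor changes the ratio $K'/K$ by a factor of at most $\max(e^\zeta,1+\zeta/t)\le e^t$. In Lemma 5, therefore, every edge costs each of its endpoints at most $t$. Adding the initial cost $-\log(1-\gamma)$ completes the proof. ∎

#### A.1.5 Conclusion of the proof

Under (W) with $(A,B)=(14,53)$, the comparison (3) is Proposition 6. For general $A>1$, take $B=53+14/u_0$. If $\kappa\le u_0^2\varepsilon$, use Proposition 8. Otherwise $\sqrt{\varepsilon\kappa}\le\kappa/u_0$, and Proposition 6 gives cost at most $B\kappa$.

Under (L), the case $\delta=0$ is trivial. For $\delta>0$, apply Proposition 9 with
$$\gamma=\frac{\delta\Delta}{\Delta+1},\qquad x=\frac{\delta^2}{2(\Delta+1)^4}.$$
Its hypotheses hold because $\gamma^{\Delta-1}\ge\delta^{\Delta-1}/e$ and $2e<6$. Since $\zeta\le2x$, both $t$ and $\varepsilon$ are at most $\delta/(\Delta+1)^2$. So
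$$(1-\varepsilon)(1-\gamma)e^{-\Delta t}\ge1-\varepsilon-\gamma-\Delta t\ge1-\delta,$$
which proves (3) in this case as well.

Apply (3), conditionally on $(X,Y)$, to the convex function $\xi\mapsto\ell(X\odot\xi,Y,\theta)$ and to its positive part. This shows that $\mathcal L(\theta,\mathbb Q)$ is well defined and at most $\mathcal L(\theta,\mathbb Q^\star)$. Since $\mathbb Q^\star\in\mathcal V(\mathbb Q_0,\delta)$, we obtain (2). Then
$$\inf_\theta\sup_{\mathbb Q}\mathcal L=\inf_\theta\mathcal L(\theta,\mathbb Q^\star)\le\sup_{\mathbb Q}\inf_\theta\mathcal L\le\inf_\theta\sup_{\mathbb Q}\mathcal L,$$
so $\mathbb Q^\star$ is least favorable. It is a best response to every $\theta$, and $\theta^\star$ is a best response to it. ∎

### A.2 Proof of Proposition 2

For $v=\pm\kappa$, put $m=p+\varepsilon e^{-v}$. Define a binary pair by
$$\mathbb P(\omega_2=1)=p,\qquad\mathbb P(\omega_1=1\mid\omega_2=1)=\frac pm,\qquad\mathbb P(\omega_1=1\mid\omega_2=0)=\frac{pe^{-v}}m.$$
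This is a probability law for $v=\kappa$, and also for $v=-\kappa$ when $\varepsilon\ge1/2$. Both means equal $p$, so the pair is exchangeable. The noise $\xi=\omega/p$ has level $\varepsilon$ and coefficient $\kappa$.

Suppose $\xi\preceq\xi^\delta$, and put $b=1/(1-\delta)=e^\lambda/p$. The test function $(\xi_1-b)_+$ forces $\lambda\ge0$.

For $v=\kappa$, the test function $(\xi_1+\xi_2-b)_+$ gives
$$\frac pm(2-e^\lambda)\le pe^{-\lambda}.$$
Equivalently, $(e^\lambda-1)^2\ge1-m=\varepsilon(1-e^{-\kappa})$. This is the first bound.

For $v=-\kappa$, the test function $(\xi_1-\xi_2)_+$ gives $1-p/m\le\delta$. Hence
$$\lambda\ge\log(1-\varepsilon+\varepsilon e^\kappa)\ge\varepsilon\kappa\ge\kappa/2.$$

If a bound is violated, then one of these tests, of the form $(a^\top\xi-c)_+$, has larger mean under $\xi$ than under dropout. Append $N$ entries equal to one to $\xi$; this changes neither the level nor the coefficient. Consider logistic regression with
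$$x=\mathbf 1,\qquad y=0,\qquad\beta=\tau(a,-c/N,\dots,-c/N).$$
Its loss is within $\log2$ of $(\beta^\top\xi)_+$. Under dropout, the average of the appended entries tends to one in $L^1$. So the strict inequality persists when $N$ and $\tau$ are large. ∎

### A.3 Proof of Proposition 3

We first bound the effect of integrating out one coordinate $k$ of $e^H$. Fix two values of coordinate $i$, two values of coordinate $j$, and the remaining coordinates other than $k$. Let $H_{a,b}$, for $(a,b)\in[0,1]^2$, be the bilinear interpolation of the four resulting functions of coordinate $k$. Under the law proportional to $e^{H_{a,b}}$,
$$\partial_a\partial_b\log\int e^{H_{a,b}}=\mathbb E[\partial_a\partial_bH_{a,b}]+\operatorname{Cov}(\partial_aH_{a,b},\partial_bH_{a,b}).$$
The two variables in the covariance have ranges of length at most $J_{ik}$ and $J_{kj}$. So the mixed differences of the new log-density are at most $J_{ij}+J_{ik}J_{kj}/4$.

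Give a walk the product of the entries of $J/4$ along its steps as its weight. By induction, after a set $S$ of coordinates has been integrated out, the mixed difference in $(i,j)$ is at most four times the total weight of the walks from $i$ to $j$ with interior vertices in $S$. It is therefore at most
$$\rho_{ij}=4\sum_{n\ge1}\big((J/4)^n\big)_{ij}.$$
This matrix is symmetric, with row sums at most $\rho$.

A weight $w_l(\omega_l)$ reweights $\xi$ by a positive affine function of $\xi_l$, which leaves $J$ unchanged. Fix the weights with $l\ne i,j$. The reweighted density of $(\xi_i,\xi_j)$ then has cross-ratios at most $e^{\rho_{ij}}$. Consequently, the conditional odds
$$\frac{\mathbb E[p\xi_i\mid\xi_j]}{\mathbb E[1-p\xi_i\mid\xi_j]}$$
vary with $\xi_j$ by a factor of at most $e^{\rho_{ij}}$. Since $\pi_i(w)$ is an average of $\mathbb E[p\xi_i\mid\xi_j]$, changing $w_j$ moves its log-odds by at most $\rho_{ij}$.

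For constant weights, $\pi_i=1-\varepsilon$. Changing the weights one at a time gives $1-\pi_i(w)\le\varepsilon e^\rho$ for all $w$. The derivative of $\log\pi$ with respect to the log-odds is $1-\pi$. Hence $\Gamma_{ij}\le\varepsilon e^\rho\rho_{ij}$ and $\kappa\le\varepsilon\rho e^\rho$. By (3), some $\delta<1$ covers the class when $\alpha<4$.

For $\alpha\ge4$, take critical Curie–Weiss spins $s\in\{-1,1\}^d$, with law proportional to $\exp(d^{-1}\sum_{i<j}s_is_j)$. The noise $\xi_j=1+\varepsilon s_j$ has level $\varepsilon$, and $J_{ij}=4/d$. Ellis and Newman (1978) proved that $d^{-3/4}\sum_js_j$ converges in law to a nondegenerate limit. Thus $\operatorname{Var}(\sum_j\xi_j)\ge c\,\varepsilon^2d^{3/2}$ for some $c>0$ and all large $d$. Under dropout this variance is $d\delta/(1-\delta)$. So no $\delta<1$ covers the class, even for the squared loss. ∎

### A.4 Proof of Proposition 4

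For part 1, take $\Delta+1$ identical entries, each distributed as dropout noise with probability $\varepsilon$. The convex function $(1-\sum_j\xi_j)_+$ has mean $\varepsilon$ under this noise and mean $\delta^{\Delta+1}$ under $\xi^\delta$.

For sufficiency in part 2, apply Proposition 9 with $x=1/\Delta$ and $\gamma=1-1/\Delta$.

For necessity we use the following theorem of Shearer (1985). If $\varepsilon>(\Delta-1)^{\Delta-1}/\Delta^\Delta$, there are finitely many events $E_1,\dots,E_d$, each of probability $\varepsilon$, that have a dependency graph with degrees at most $\Delta$ and whose union has probability one.

Put $\xi_j=(1-\mathbf 1_{E_j})/(1-\varepsilon)$. Then $\min_j\xi_j=0$ almost surely, whereas $\mathbb E\min_j\xi^\delta_j=(1-\delta)^{d-1}>0$. The convex function $\xi_1-\min_j\xi_j$ therefore violates the comparison for every $\delta<1$. This function is the uniform limit, as $\tau\to\infty$, of
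$$\frac1\tau\Big(\log\sum_je^{-\tau\xi_j}+\tau\xi_1\Big),$$
so the failure already occurs in multinomial logistic regression. ∎

## References

N. Anari, K. Liu and S. Oveis Gharan. Spectral independence in high-dimensional expanders and applications to the hardcore model. *FOCS*, 2020.

W. Bednorz and R. Martynek. Weak domination and convex order for Rademacher series. arXiv:2612.36381, 2026.

V. Bentkus. On Hoeffding's inequalities. *Annals of Probability*, 32, 2004.

J. Blanchet, Y. Kang, J. L. Montiel Olea, V. A. Nguyen and X. Zhang. Dropout training is distributionally robust optimal. *Journal of Machine Learning Research*, 24(180):1–60, 2023. arXiv:2009.06111.

Y. Dagan, C. Daskalakis, N. Dikkala and S. Jayanti. Learning from weakly dependent data under Dobrushin's condition. *COLT*, 2019.

R. L. Dobrushin. The description of a random field by means of conditional probabilities and conditions of its regularity. *Theory of Probability and Its Applications*, 13, 1968.

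R. S. Ellis and C. M. Newman. Limit theorems for sums of dependent random variables occurring in statistical mechanics. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 44, 1978.

H. Föllmer. A covariance estimate for Gibbs measures. *Journal of Functional Analysis*, 46, 1982.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

G. A. Karagulyan. Sharp inequalities involving multiplicative chaos sums. arXiv:2212.05431, 2022.

T. M. Liggett, R. H. Schonmann and A. M. Stacey. Domination by product measures. *Annals of Probability*, 25, 1997.

J. B. Shearer. On a problem of Spencer. *Combinatorica*, 5, 1985.

N. Srivastava, G. Hinton, A. Krizhevsky, I. Sutskever and R. Salakhutdinov. Dropout: a simple way to prevent neural networks from overfitting. *Journal of Machine Learning Research*, 15, 2014.

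V. Strassen. The existence of probability measures with given marginals. *Annals of Mathematical Statistics*, 36, 1965.

C. Temmel. Shearer's measure and stochastic domination of product measures. *Journal of Theoretical Probability*, 27, 2014. arXiv:1105.1683.

R. van Handel. On the subgaussian comparison theorem. arXiv:2512.18588, 2025.
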